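\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\hmu}{\widehat{\mu}}

\title{How Often Must You Call Your Neighbor?\\ Cooperative Stochastic Bandits with $\log^* T$ Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $N$ agents on a connected graph plays one stochastic bandit for $T$ rounds. The ComEx protocol of Madhushani and Leonard sends $O(\log T)$ messages in expectation, and its regret bound grows with the clique covering number of the graph. Later protocols remove the graph factor and reduce the expected number of messages to a constant that depends on the gaps. We determine how many messages are needed when the limit must hold \emph{on every run}. We propose \emph{ComCon}, in which each agent sends at most $3\log^*T$ messages whatever the rewards are, without knowing $T$. On every connected graph, its group regret exceeds the regret of one asymptotically optimal agent by $O(N)$. When $T$ is known and each agent may send $B<\log^*T$ messages, we obtain group regret $O(\log T+N+N\log^{(B+1)}T)$, where $\log^{(m)}$ is the $m$-fold logarithm. Constants in these regret bounds depend only on the bandit instance. We prove a matching lower bound, valid for messages of any length. Hence, with a known horizon, $\log^*T\pm O(1)$ messages per agent are necessary and sufficient to match the order of full communication on all connected graphs. For an agent that hears $B$ messages we also find the exact optimal regret: it is the Lai--Robbins bound with $\log^{(B+1)}T$ in place of $\log T$.
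\end{abstract}

\section{Introduction}
Networks of servers, sensors and robots often have to learn which of several options is best while using those options. Sharing what they learn spares them from repeating each other's mistakes, but each transmission costs energy or bandwidth. The cooperative stochastic bandit is the standard model of this tension. There are $N$ agents on a graph $G$, each pulls one of the same $K$ arms in every round, and the goal is small group regret with few messages.

Madhushani and Leonard \cite{comex} proposed ComEx, in which an agent shares a reward only when it explores. Their main result bounds the group regret by $O(\bar\chi(G)\log T)$, plus a term nearly linear in $N$ and independent of $T$. Here $\bar\chi$ is the clique covering number. The expected number of messages is $O(\log T)$. Other protocols have no graph factor, and their expected communication does not grow with $T$ \cite{dpe,doe}.

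These guarantees concern an average over runs, and they depend on gaps that the agents do not know. They do not tell a designer how many transmissions a battery has to support. So we ask:

\medskip
\textit{How many messages must each agent be able to send for the group to do as well as with full communication?}
\medskip

The answer is the iterated logarithm $\log^*T$, because each message adds one logarithm to the regret of its recipient. An agent on its own has regret of order $\log T$. A leader can identify the best arm with error probability $1/T$ in about $\log T$ rounds. An agent that expects this one message must learn by itself only until the message arrives, which costs $\log\log T$. The waiting period is a bandit problem with horizon about $\log T$, so an earlier and less reliable message cuts the cost to $\log\log\log T$, and so on. We show that this can be arranged on every connected graph, and that $O(\log^*T)$ messages suffice even when $T$ is unknown. We also show that long messages, interaction and informative silence cannot do better.

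\medskip
\noindent\textbf{Key contributions.}
\begin{itemize}
\item We give a horizon-free protocol with at most $3\log^*T$ messages per agent on every run. Its group regret is that of a single UCB agent plus $O(N)$, with no dependence on the structure of the graph (Theorems \ref{thm:anyreg} and \ref{thm:anycom}). Table \ref{tab} compares it with earlier work.
\item For a known horizon and every budget $B$, we determine up to an absolute constant the best group regret that can be guaranteed on all connected graphs for two arms with unit gap (Theorems \ref{thm:known} and \ref{thm:lower}). The upper bound holds for all instances.
\item We prove a Lai--Robbins bound for agents that hear at most $B$ messages, and we attain its constant (Theorems \ref{thm:known} and \ref{thm:LR}).
\item Our $O(N)$ term grows as the gaps shrink. We show that this is also true of ComEx, so the additive term stated in \cite[Theorem 1]{comex} needs correction (Proposition \ref{prop}).
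\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Protocol & Leading regret term & Expected messages & Messages on every run\\
\midrule
ComEx \cite{comex} & $O(\bar\chi(G))\times$ optimal & $O(KN\bar\Delta^{-2}\log T)$ & --\\
UCB-TCOM \cite{tcom} & $O(1)\times$ optimal & $O(KN\log(\bar\Delta^{-1}\log T))$ & --\\
DPE2 \cite{dpe} & optimal & $O(K^2N^2\bar\Delta^{-2})$ & --\\
DoE-bandit \cite{doe} & $O(1)\times$ optimal & $O(KN\log\bar\Delta^{-1})$ & --\\
ComCon-UCB & optimal & $N(\log^*N+O(1))$ & $3N\log^*T$\\
\bottomrule
\end{tabular}
\caption{Totals for the group. $\bar\Delta$ is the smallest gap. ``Optimal'' is the single-agent Lai--Robbins term (Bernoulli for DPE2, Gaussian here). The DPE2 cost is as tabulated in \cite{doe}. A dash means that the cited guarantee is in expectation.}
\label{tab}
\end{table}

\section{Related work}
\noindent\textbf{Reward sharing on graphs.} UCB with shared rewards is analyzed in \cite{kolla,dubey,comex}, with leading terms that depend on covering or domination parameters of the graph. Barnea, Lancewicki and Mansour \cite{barnea} obtain individual regret bounds free of the graph and its diameter. Their additive term per agent is $O(K^2+K\sqrt{\log T})$ with communication in every round. It is logarithmic in $T$ with $O(\log T)$ communication rounds.

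\noindent\textbf{Leader-follower setting.} The closest protocol to ours is DPE2 \cite{dpe}. One leader explores and reports each change of its empirically best arm, so that followers have bounded regret. We take this architecture from DPE2. A hard budget forbids reporting every change, and our protocols are designed around that restriction.

\noindent\textbf{Communication cost.} UCB-TCOM \cite{tcom} and DoE-bandit \cite{doe} combine low communication with balanced individual regret, the latter on complete graphs. Wang et al.\ \cite{demab} obtain near-minimax regret at cost $O(N\log(NK))$ and logarithmic regret at cost $O(N\log T)$, and they prove an $\Omega(N)$ lower bound. Liu, Chen and Zhang \cite{liu} show that, when $T$ is known, one exchange among all agents removes $N$ from the leading regret term. Our case $B=1$ is in the same spirit. We know of no earlier tight bound on what further messages gain.

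\noindent\textbf{Borrowed techniques.} Our identification test is a variant of lil'UCB \cite{lil}. Grouping agents around well-separated centers is standard, and is used for bandits in \cite{baron}. Towers of exponentials are familiar from feedback coding \cite{gn}, and $\log^*K$ rounds of adaptivity appear in best-arm identification \cite{agarwal}. Our lower bounds iterate the change of measure of Lai and Robbins \cite{lr}.

\section{ComCon: Communicate When Confident}
\noindent\textbf{Notations.} Logarithms are natural. We write $\log^{(m)}$ and $\exp^{(m)}$ for $m$-fold iterates, and $\log^*T=\min\{m\ge0:\log^{(m)}T\le1\}$. The letter $C$ denotes absolute constants, which may differ between occurrences.

\noindent\textbf{Cooperative stochastic bandits.} There are $N\ge2$ agents and $K\ge2$ arms. Arm $k$ has mean $\mu_k$. For the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and put $\Delta_k=\mu_1-\mu_k$.

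\noindent\textbf{Assumptions.}

(\textbf{A1}) Every pull returns a fresh independent reward, which is $\sigma$-sub-Gaussian. The agents know $\sigma$.

(\textbf{A2}) The graph $G$ is connected and known, and one agent is designated as the leader.

\noindent Knowledge of $G$ is also used in the leader-follower part of \cite{comex}. Remark \ref{rem:unknown} removes it. We write
\[
h_k=\frac{\sigma^2}{\Delta_k^2},\qquad c^*=\sum_{k\ge2}\frac{2\sigma^2}{\Delta_k},\qquad \Gamma=\sum_{k\ge2}\Big(\frac{\sigma^2}{\Delta_k}+\Delta_k\Big),\qquad H=K+\sum_{k\ge2}h_k .
\]
Thus $c^*$ is the Lai--Robbins constant for Gaussian arms.

\noindent\textbf{Communication over a general graph.} In each round an agent pulls an arm, sees the reward, and may then broadcast to its neighbors. They can use or forward the message from the next round on. Forwarding counts as sending. As in \cite{comex}, our upper bounds count concatenated messages separately. Our lower bounds charge only one message for a broadcast of arbitrary content, and they allow shared randomness.

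\noindent\textbf{Regret and communication cost.} Let $n_k^{(i)}(T)$ be the number of pulls of arm $k$ by agent $i$ up to round $T$. The regret of a set $S$ of agents is $R_S(T)=\sum_{i\in S}\sum_k\Delta_kn_k^{(i)}(T)$, and $R(T)$ is the regret of the whole group. Let $L^{(i)}(T)$ be the number of messages sent by agent $i$. A protocol has \emph{budget} $B$ at horizon $T$ if $L^{(i)}(T)\le B$ almost surely for every agent and every instance.

\noindent\textbf{Building blocks of ComCon.} Agents run copies of two single-agent procedures. Each copy has its own clock and uses only the rewards of its own pulls. Within a copy, $n_k$ and $\hmu_k$ are the count and empirical mean of arm $k$. Ties are broken by a fixed rule.

\begin{definition}[UCB]
Pull each arm once. After step $t\ge K$, pull an arm maximizing $\hmu_k(t)+\sigma\sqrt{2\log t/n_k(t)}$. We write $U(t)$ for the expected regret of the first $\lfloor t\rfloor$ steps.
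\end{definition}

This classical rule \cite{kr} satisfies $U(t)\le C\Gamma\log(Ht)$ and $U(t)\le(1+o(1))c^*\log t$; see Lemma \ref{lem:ucb}.

\begin{definition}[$\mathrm{Test}(\lambda)$, $\lambda\ge1$]
Let $\varepsilon=1/(1+\log\lambda)$ and $r(n)=\sigma\sqrt{2(\lambda+\log(4Kn^2))/n}$. Pull each arm once. Then repeatedly let $a$ maximize $\hmu_k+(1+\varepsilon)r(n_k)$. If $3r(n_a)<\varepsilon r(n_k)$ for all $k\ne a$, stop with answer $a$. Otherwise pull $a$.
\end{definition}

In both protocols below, an agent pulls a recommended arm when it holds a valid recommendation, and falls back on its own UCB when it does not.

\section{Cooperative Bandits with a Known Horizon}
Fix $1\le B<\log^*T$. The protocol ComCon-$B$ has one level for each message. For $j=1,\dots,B$ let $\ell_j=\log^{(B+1-j)}T$. Then $\ell_1>1$, $\ell_{j+1}=e^{\ell_j}$ and $\ell_B=\log T$. Put $T_0=0$ and
\[
T_j=\min\{T,\ell_{j+1}^4\},\quad \lambda_j=5\ell_j\quad(1\le j<B),\qquad T_B=T,\quad \lambda_B=\log T+\log\log T .
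\]
\emph{Epoch} $j$ consists of the rounds in $(T_{j-1},T_j]$.

Let $V_j$ be a maximal set of agents that contains the leader and has all pairwise distances greater than $2\lceil\ell_j^2\rceil$. Its members are the \emph{heads} of level $j$. Every other agent chooses as its level-$j$ parent a neighbor that is closer to $V_j$.

\begin{definition}[ComCon-$B$]\label{def:known}\leavevmode
\begin{enumerate}
\item Each level-$j$ head runs $\mathrm{Test}(\lambda_j)$ in the rounds $t\le T_j$ with $t\equiv2^j\pmod{2^{j+1}}$, until the test stops. Different levels use disjoint sets of even rounds.
\item Once the test has stopped and $t\ge\ell_j$, the head broadcasts the level and the answer. Every other agent records the level-$j$ answer of its level-$j$ parent and forwards it once.
\item In any round of epoch $j$ that it does not spend on a test, an agent pulls its level-$j$ answer if it has one. Otherwise it takes one step of its own UCB.
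\end{enumerate}
\end{definition}

Each agent sends at most one message per level, so the protocol has budget $B$.

\begin{theorem}[Group regret of ComCon-$B$]\label{thm:known}
On every connected graph and for $1\le B<\log^*T$,
\[
\E[R(T)]\le C\,\Gamma\Big(\log T+N\log^{(B+1)}T+N\log H\Big).
\]
If the graph and the instance are fixed and $T\to\infty$, then $\E[R(T)]\le(1+o(1))c^*\log T$. If $B$ is also fixed, every agent $i$ other than the leader has
\[
\E[R_{\{i\}}(T)]\le(1+o(1))\,c^*\log^{(B+1)}T .
\]
\end{theorem}

\begin{proofsketch}
A level-$j$ test costs $O(\Gamma\ell_j)$, and at most $1+N/\ell_j^2$ agents run one. It fails too rarely to matter over epoch $j$. For $j\ge2$ its answer arrives before epoch $j$ starts, unless $\ell_j$ is bounded by a polynomial in $H$. So the fallback UCB is needed only for a time polynomial in $H$ and $\ell_1$. Appendix \ref{app:known} has the full proof.
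\end{proofsketch}

\begin{remark}
For $B=\log^*T-1$ the bound becomes $C\Gamma(\log T+N\log H)$.
\end{remark}

\section{Cooperative Bandits with an Unknown Horizon}
ComEx does not need to know $T$, and we now match this. A leader that does not know $T$ cannot do its exploration in advance. Instead it runs plain UCB, recommends an arm when it is confident, and withdraws the recommendation if the arm loses its lead. Each withdrawal makes the next recommendation wait exponentially longer.

Let $w_0=1$, $w_m=e^{w_{m-1}}$ and $s_m=(Kw_m)^{20}$.

\begin{definition}[ComCon-UCB]\leavevmode
\begin{enumerate}
\item \emph{Warm-up.} In rounds $1,\dots,2N$ the agents run ComCon-$B$ with horizon $2N$ and $B=\log^*(2N)-1$. The leader, however, spends its odd rounds on a separate \emph{main} copy of UCB. After round $2N$ it continues the main copy in every round.
\item \emph{Status.} The leader keeps a status, which is an arm or $\bot$, and is initially $\bot$. After step $s\ge K$ of the main copy, let $a$ be the arm that this copy will pull next. At most one of the following changes is made.
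\begin{itemize}
\item \emph{Announcement.} If the status is $\bot$, there have been $m-1$ announcements, $s\ge s_m$ and $n_a(s)\ge0.99s$, the status becomes $a$.
\item \emph{Withdrawal.} If the status is an arm $b$ and $n_b(s)<s/2$, the status becomes $\bot$.
\end{itemize}
Each change is sent, together with $s$, down a spanning tree rooted at the leader.
\item \emph{Followers.} In round $2N+s$, every other agent looks up the status after step $s$. If it is an arm, the agent pulls that arm. Otherwise it takes one step of its own copy of UCB, started after the warm-up.
\end{enumerate}
\end{definition}

Step $s$ of the main copy occurs by round $N+s$, and the tree has depth less than $N$. So every status arrives in time.

\begin{theorem}[Group regret of ComCon-UCB]\label{thm:anyreg}
On every connected graph and for every $T$,
\[
\E[R(T)]\le U(T)+CN\,\Gamma\log H .
\]
In particular $\limsup_{T\to\infty}\E[R(T)]/\log T\le c^*$.
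\end{theorem}

\begin{proofsketch}
A suboptimal arm is recommended only while it has half of the leader's pulls, and this lasts for a time of finite expectation. The $m$-th announcement is withdrawn with probability $O(w_m^{-2})$, uniformly over instances. Up to terms in $\log H$, the followers then pay $O(\Gamma\log s_{m+1})$, and $\log s_{m+1}=20(w_m+\log K)$. These costs are summable. Appendix \ref{app:any} has the full proof.
\end{proofsketch}

\begin{theorem}[Communication cost of ComCon-UCB]\label{thm:anycom}
For every agent $i$, every $T$ and every sequence of rewards,
\[
L^{(i)}(T)\le3\log^*T .
\]
Moreover $\E[L^{(i)}(T)]\le\log^*N+C$ on every instance.
\end{theorem}

\begin{proofsketch}
The thresholds $s_m$ grow like a tower, and each accounts for two messages. The warm-up accounts for one message per level. See Appendix \ref{app:any}.
\end{proofsketch}

\begin{remark}\label{rem:unknown}
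If $G$ is unknown, omit the warm-up, let every agent forward each change once, and let followers act on the latest status received. A follower at distance $d$ from the leader then takes at most $d$ extra UCB steps. The same proof gives budget $2\log^*T$, at most $C$ expected messages per agent, and regret $U(T)+CN\Gamma\log(HD)$, where $D$ is the diameter.
\end{remark}

Theorem 1 of \cite{comex} states an additive term $O(N\log N\sum_k\Delta_k)$, which is smaller than ours when the gaps are small. That term does not hold for ComEx-UCB, because all agents can exploit the wrong arm silently.

\begin{proposition}[Additive term of ComEx-UCB]\label{prop}
Fix the exploration parameter $\xi$ of ComEx-UCB. Take the complete graph, two unit-variance Gaussian arms with gap $\Delta=N^{-1/2}$, and $T=\lfloor N/\log^2N\rfloor$. As $N\to\infty$, ComEx-UCB has
\[
\E[R(T)]=\Omega\Big(\frac{N}{\Delta\log^2N}\Big).
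\]
\end{proposition}

On this instance the bound stated in \cite{comex} is $O(\Delta^{-1}\log N)$, and our additive term is $O(N\Delta^{-1}\log N)$. The proof is in Appendix \ref{app:prop}.

\section{Lower Bounds}
Let $\mathcal E$ be the class of instances with two unit-variance Gaussian arms whose means differ by $1$. On this class $\Gamma=2$ and $H=3$. The \emph{comb} on $N$ agents is a path of $\lceil N/2\rceil$ agents, $\lfloor N/2\rfloor$ of which have one leaf attached.

\begin{theorem}[Group regret under a budget]\label{thm:lower}
Consider any protocol with budget $B$ at horizon $T$.
\begin{enumerate}
\item[(a)] On every graph, $\sup_{\mathcal E}\E[R(T)]\ge(\log T+N)/29$.
\item[(b)] On the comb, if $B<\log^*T$, then
\[
\sup_{\mathcal E}\E[R(T)]\ge\frac{1}{1000}\Big(\log T+N+N\log^{(B+1)}T\Big).
\]
\item[(c)] On every graph of maximum degree $d$, if $\sup_{\mathcal E}\E[R(T)]\le Nf$, then $2dB\ge\log^*T-\log^*f-C_d$, where $C_d$ depends only on $d$.
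\end{enumerate}
\end{theorem}

\begin{proofsketch}
Suppose an agent hears $m$ messages by round $x$ with probability at least $1/x$. If it hears nothing more, it can afford only polynomially many pulls of the worse arm. Raise that arm above the other. With probability $\exp(-\mathrm{poly}(x))$ the agent still hears $m$ messages and would then neglect the raised arm. Unless its regret is large, a further message must reach it by round $\exp(\mathrm{poly}(x))$. Repeating this $B+1$ times exceeds the budget. Appendix \ref{app:lower} has the full proof.
\end{proofsketch}

\begin{remark}
Part (b) matches Theorem \ref{thm:known} for every $1\le B<\log^*T$. By part (a) and Theorem \ref{thm:anyreg}, the optimal regret on $\mathcal E$ with unlimited communication is $\Theta(\log T+N)$ on every connected graph. When $N\ge\log T$, reaching this order needs $B\ge\log^*T-O(1)$ on the comb, and $B=\Omega(\log^*T)$ on every graph of bounded degree. So the budget in Theorem \ref{thm:anycom} is optimal up to the factor $3$ and an additive constant.
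\end{remark}

We next identify the exact constant. A set $S$ of agents \emph{hears a message} in a round if some agent outside $S$ that has a neighbor in $S$ broadcasts in that round.

\begin{theorem}[Lai--Robbins bound with $B$ messages]\label{thm:LR}
Fix $G$, $K$, $B\ge1$ and a nonempty set $S$ of agents. For each $T$ take a protocol in which $S$ hears at most $B$ messages almost surely. Consider Gaussian instances with variance $\sigma^2$ and a unique best arm. Suppose that on each of them $\E[R_S(T)]=o\big((\log^{(B)}T)^a\big)$ for all $a>0$. Then on each of them
\[
\liminf_{T\to\infty}\frac{\E[R_S(T)]}{\log^{(B+1)}T}\ge c^* .
\]
\end{theorem}

\begin{proofsketch}
By the previous argument, the first message is very unlikely to come before round $(\log^{(B)}T)^{1-\eta}$, on any instance. Until then $S$ is effectively alone, and the argument of \cite{lr} applies with that horizon. Appendix \ref{app:LR} has the full proof.
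\end{proofsketch}

\begin{remark}
Setting $B=0$ in the statement gives the classical bound. Taking $S$ to be a follower with one neighbor shows that the last bound of Theorem \ref{thm:known} is exact. Taking $S$ to be all followers shows that on no graph can a constant budget give all followers bounded regret, as DPE2 does.
\end{remark}

\section{Discussion}
\paragraph{Limitations.} Our bounds are tight in $T$, $N$ and $B$, but we do not claim that the additive term is optimal in the gaps. The protocols of \cite{doe,barnea} have gap-free additive terms, so their regret bounds can be smaller when the gaps are small. The $\log^*T$ lower bound on group regret concerns sparse graphs, and dense graphs may need fewer messages. As in DPE2, the leader bears the $\log T$ term; choosing it at random balances this only in expectation. We have not optimized constants, and we report no experiments.

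\paragraph{Future extensions.} It remains to find the smallest budget that permits a gap-free additive term, and the exact trade-off between budget and regret on each graph.

\section{Conclusion}
The $O(\log T)$ expected messages of ComEx can be replaced by $3\log^*T$ messages per agent on every run, while the graph factor disappears from the regret. Each message in the budget adds one logarithm to the regret of an agent that hears it, and no protocol gains more.

\appendix

\section{Proof of Theorem \ref{thm:known}}\label{app:known}
Give each copy of UCB or Test its own independent infinite list of rewards for each arm. Let $\hmu_{k,n}$ be the mean of the first $n$ entries for arm $k$. Each copy then has a complete virtual run, of which the protocol executes an initial part.

We use two standard facts. Partial sums $S_n$ of independent centered $\sigma$-sub-Gaussian variables satisfy
\begin{equation}\label{eq:max}
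\P\Big(\max_{n\le m}S_n\ge z\Big)\le e^{-z^2/(2m\sigma^2)}\qquad(z\ge0).
\end{equation}
Also, since $a\log n\le n/2+a\log(2a)$ for $a,n>0$,
\begin{equation}\label{eq:inv}
n\le a(b+\log n)\quad\Longrightarrow\quad n\le2a\big(b+\log(2a)\big).
\end{equation}

\begin{lemma}[Properties of UCB]\label{lem:ucb}
We have $U(t)\le C\Gamma\log(Ht)$ for $t\ge1$, and $U(t)\le(1+o(1))c^*\log t$ as $t\to\infty$. Moreover
\begin{equation}\label{eq:major}
\sum_{k\ge2}\Delta_k\,\E\big|\{t\ge1:n_k(t)\ge t/2\}\big|\le C\Gamma\log H .
\end{equation}
\end{lemma}

\begin{proof}
Fix $k\ge2$ and $0<\eta<\Delta_k/2$, and put $a=\eta^2/(2\sigma^2)$. If arm $k$ is pulled at step $u+1\le t$, and not for the first time, then one of the following holds:
\begin{enumerate}
\item[(i)] $\hmu_k(u)\ge\mu_k+\eta$;
\item[(ii)] the index of arm $1$ after step $u$ is at most $\mu_1-\eta$;
\item[(iii)] $n_k(u)\le2\sigma^2\log t/(\Delta_k-2\eta)^2$.
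\end{enumerate}
Over the whole run, the expected number of pulls of type (i) is at most $\sum_{n\ge1}e^{-an}\le1/a$. The expected number of steps of type (ii) is at most
\[
\sum_{n,u\ge1}e^{-(\sqrt{an}+\sqrt{\log u})^2}
\le\sum_{n\ge1}e^{-an}\Big(1+\int_0^\infty e^{-2\sqrt{anv}}\,dv\Big)
=\sum_{n\ge1}e^{-an}\Big(1+\frac1{2an}\Big)
\le\frac1a+\frac{\log(1+1/a)}{2a}.
\]
So there is a random variable $Z_k$, not depending on $t$, such that for all $t$
\[
n_k(t)\le\frac{2\sigma^2\log t}{(\Delta_k-2\eta)^2}+Z_k,\qquad \E Z_k\le1+\frac2a+\frac{\log(1+1/a)}{2a}.
\]
Letting $t\to\infty$ and then $\eta\to0$ gives the asymptotic bound.

For $\eta=\Delta_k/4$ we get $n_k(t)\le8h_k\log t+Z_k$ with $\E Z_k\le C(1+h_k)\log H$. This gives the first bound. If $n_k(t)\ge t/2$, then $t\le4Z_k$ or $t\le32h_k\log t$. In the second case $t\le Ch_k\log H$ by \eqref{eq:inv}. This proves \eqref{eq:major}.
\end{proof}

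\begin{lemma}[Properties of Test]\label{lem:test}
Call a run of $\mathrm{Test}(\lambda)$ \emph{good} if $|\hmu_{k,n}-\mu_k|\le r(n)$ for all $k$ and $n$.
\begin{enumerate}
\item[(a)] The run is good with probability at least $1-e^{-\lambda}$.
\item[(b)] A good run stops within $CH^3\lambda(1+\log\lambda)^3$ pulls and answers $1$.
\item[(c)] The expected regret of the first $e^\lambda$ pulls is at most $C\Gamma\lambda$. It is at most $(1+o(1))c^*\lambda$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The failure probability is at most $K\sum_n2e^{-\lambda}/(4Kn^2)\le e^{-\lambda}$.

(b) If a good run answers $a$, then $\mu_a+3r(n_a)\ge\mu_k+\varepsilon r(n_k)$ for all $k$. The stopping rule then gives $\mu_a>\mu_k$ for $k\ne a$, so $a=1$.

In a good run the index of arm $1$ is always at least $\mu_1$. So every pull of $k\ge2$ after the first is made when
\begin{equation}\label{eq:pull}
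\hmu_k+(1+\varepsilon)r(n_k)\ge\mu_1,\qquad\text{and hence}\qquad n_k\le18h_k\big(\lambda+\log(4Kn_k^2)\big).
\end{equation}
By \eqref{eq:inv}, arm $k$ is pulled at most $\bar n=CH^2\lambda$ times.

Put $A=\lambda+\log(4K)\ge2$. Every pull of arm $1$ after the first requires $3r(n_1)\ge\varepsilon r(n_k)$ for some $k\ge2$. We have $r(n_k)^2\ge2\sigma^2A/\bar n$ and $r(n_1)^2\le2\sigma^2A(1+\log n_1)/n_1$. Hence $n_1\le9\bar n\varepsilon^{-2}(1+\log n_1)$. Applying \eqref{eq:inv} and adding the at most $K\bar n$ other pulls proves (b).

(c) Runs that are not good contribute at most $e^{-\lambda}e^\lambda\Delta_K\le\Gamma$. Consider the first $e^\lambda$ pulls of a good run. If $K\ge e^\lambda$, no arm is pulled twice. Otherwise $K$ and $n_k$ are at most $e^\lambda$, and \eqref{eq:pull} allows at most $1+Ch_k\lambda$ pulls of arm $k$. This gives the first bound.

For the second, fix $0<\eta<\Delta_k$. The expected number of pulls of $k$ made when $\hmu_k\ge\mu_k+\eta$ is at most $2\sigma^2/\eta^2$. By \eqref{eq:pull}, every other pull of $k$ in a good run is made when
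\[
n_k\le\frac{2\sigma^2(1+\varepsilon)^2\big(\lambda+\log(4K\bar n^2)\big)}{(\Delta_k-\eta)^2}=(1+o(1))\frac{2\sigma^2\lambda}{(\Delta_k-\eta)^2}.
\]
Let $\lambda\to\infty$ and then $\eta\to0$.
\end{proof}

We now prove Theorem \ref{thm:known}. Since $\ell_1>1$ and $\ell_{j+1}=e^{\ell_j}\ge2\ell_j$, the parameters satisfy
\begin{equation}\label{eq:par}
\ell_j\ge2^{j-1},\qquad\sum_j\frac1{\ell_j}\le2,\qquad\sum_{i\le j}\ell_i\le2\ell_j,\qquad1\le\lambda_j\le5\ell_j,\qquad T_je^{-\lambda_j}\le\frac1{\ell_j}.
\end{equation}

\emph{Rounds spent on tests.} Suppose $|V_j|\ge2$. The balls of radius $\lceil\ell_j^2\rceil$ around the heads are disjoint, and each has at least $\ell_j^2$ agents because $G$ is connected. So in all cases $|V_j|\le1+N/\ell_j^2$. A level-$j$ test makes at most $T_j\le e^{\lambda_j}$ pulls. By Lemma \ref{lem:test}(c) and \eqref{eq:par}, the tests have total expected regret at most
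\begin{equation}\label{eq:tests}
C\Gamma\sum_j\Big(\ell_j+\frac N{\ell_j}\Big)\le C\Gamma(\log T+N).
\end{equation}

\emph{Other rounds.} Fix an agent. By maximality of $V_j$, its chain of level-$j$ parents reaches a head in at most $\min\{N,4\ell_j^2\}$ hops. Call epoch $j$ good if the level-$j$ test of that head is good. By \eqref{eq:par}, the other epochs cost the agent at most $\sum_je^{-\lambda_j}T_j\Delta_K\le2\Gamma$ in expectation.

The $n$-th pull of a level-$j$ test occurs by round $2^{j+1}n$. By Lemma \ref{lem:test}(b), the agent holds the answer $1$ in every round $t>u_j$ of a good epoch $j$, where
\[
u_j=C\,2^jH^3\ell_j(1+\log\ell_j)^3+\min\{N,4\ell_j^2\}\le C_1H^3\ell_j^3
\]
for an absolute constant $C_1$. It never pulls a wrong answer in a good epoch.

Let $j\ge2$, and let $t\le u_j$ be a round of epoch $j$. Then $\ell_j^4<t\le C_1H^3\ell_j^3$. So $\ell_j<C_1H^3$ and $t\le(C_1H^3)^4$. Hence all UCB steps in good epochs occur by round
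\[
u=\max\{u_1,(C_1H^3)^4\},
\]
and they are among the first $u$ steps of the agent's UCB. Outside tests, the agent's expected regret is therefore at most
\begin{equation}\label{eq:follow}
U(u)+2\Gamma\le C\Gamma(\log\ell_1+\log H).
\end{equation}
Since $\log\ell_1=\log^{(B+1)}T$, adding \eqref{eq:tests} and $N$ times \eqref{eq:follow} gives the first claim.

\emph{Asymptotics.} Fix the graph and the instance. For large $T$ the leader is the only level-$B$ head, and its test costs at most $(1+o(1))c^*\log T$. The lower levels in \eqref{eq:tests} and the terms \eqref{eq:follow} add $O(\log\log T)$. If $B$ is fixed, then $\ell_1\to\infty$. Eventually the leader is the only head of any level, and $\log u=(1+o(1))\log\ell_1$. The last claim follows from the left side of \eqref{eq:follow} and Lemma \ref{lem:ucb}. \hfill$\square$

\section{Proofs of Theorems \ref{thm:anyreg} and \ref{thm:anycom}}\label{app:any}
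Counts and means in this appendix refer to the leader's main copy of UCB. Write $\beta_k(t)=\sigma\sqrt{2\log t/n_k(t)}$. Let $F_m$ be the event that
\[
|\hmu_{k,n}-\mu_k|\le\frac\sigma2\sqrt{\frac{2\log\max\{n,s_m\}}{n}}\qquad\text{for all $k$ and $n$.}
\]
On $F_m$ we have $|\hmu_k(t)-\mu_k|\le\beta_k(t)/2$ for all $k$ and all $t\ge s_m$.

\begin{lemma}[Stability of announcements]\label{lem:stable}
We have $\P(F_m^c)\le Cw_m^{-2}$. On $F_m$ the following hold.
\begin{enumerate}
\item[(a)] An announcement made after a step $s\ge s_m$ is never withdrawn. In particular there are at most $m$ announcements.
\item[(b)] The status is $1$ after every step $t\ge C(s_m+H^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:max}, a given arm violates the condition for some $n\in[2^i,2^{i+1})$ with probability at most $2\max\{2^i,s_m\}^{-1/8}$. Summing over $i\ge0$ and over arms gives
\[
\P(F_m^c)\le CKs_m^{-1/8}\log s_m\le CKs_m^{-1/10}\le Cw_m^{-2}.
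\]

Assume $F_m$. A pull of $k\ge2$ after a step $t\ge s_m$ requires $\mu_k+\frac32\beta_k(t)\ge\mu_1$, that is, $n_k(t)\le\frac92h_k\log t$. So for integers $t\ge s\ge s_m$,
\begin{equation}\label{eq:growth}
n_k(t)\le\max\big\{n_k(s),\,1+\tfrac92h_k\log t\big\}.
\end{equation}

(a) Suppose $a$ is announced after step $s\ge s_m$, and let $k\ne a$. Then $n_a(s)\ge99n_k(s)$, so $\beta_a(s)\le\beta_k(s)/6$. Since $a$ has the largest index,
\[
\mu_a-\mu_k\ge\tfrac12\beta_k(s)-\tfrac32\beta_a(s)\ge\tfrac14\beta_k(s)>0 .
\]
Thus $a=1$ and $h_k\le8n_k(s)/\log s$. Now use \eqref{eq:growth}, together with $n_k(s)\ge1$ and $\log t/\log s\le t/s$. This gives $n_k(t)\le37n_k(s)t/s$ for all $t\ge s$. Summing over $k\ge2$ gives $t-n_1(t)\le0.37t$, so the announcement is never withdrawn.

(b) By \eqref{eq:growth}, at most $2s_m+6H\log t$ of the first $t$ pulls are suboptimal. This is at most $t/100$ for all $t\ge t_m=\lceil C(s_m+H^2)\rceil$, with $C$ large enough. From step $t_m$ on, the status is therefore $1$ or $\bot$, and a status $1$ is permanent.

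Among the first $2t_m$ pulls at most $t_m/50$ are suboptimal. So there is $s$ with $t_m<s<2t_m$ such that step $s+1$ pulls arm $1$. Suppose the status after step $s-1$ is $\bot$. By (a) there have been fewer than $m$ announcements, so arm $1$ is announced after step $s$.
\end{proof}

Let $M$ be the least $m\ge1$ for which $F_m$ holds. Then $\P(M>m)\le Cw_m^{-2}$. Hence
\begin{equation}\label{eq:M}
\E M\le C,\qquad \E\log s_M=20\log K+20\,\E w_{M-1}\le20\log K+20\Big(1+\sum_{m\ge1}Cw_m^{-1}\Big)\le C\log K .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:anyreg}]
The main copy has expected regret at most $U(T)$. It uses no round reserved for a test, so \eqref{eq:tests} and \eqref{eq:follow} apply to all other pulls of the warm-up. There the horizon is $2N$ and $\log\ell_1\le1$. These pulls therefore cost at most $CN\Gamma\log H$.

Consider a follower after the warm-up. If the status after step $s$ is the arm $k$, then $n_k(s)\ge s/2$. By \eqref{eq:major}, following recommendations costs at most $C\Gamma\log H$ over all time.

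Let $Q$ be the number of steps after which the status is $\bot$. Lemma \ref{lem:stable}(b) gives $1\le Q\le C(s_M+H^2)$. The variable $Q$ is independent of the rewards of the follower's UCB. By Lemma \ref{lem:ucb} and \eqref{eq:M}, that copy costs at most
\[
\E\,U(Q)\le C\Gamma\,\E\log(HQ)\le C\Gamma\log H .
\]
Summing over followers completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anycom}]
A level-$j$ message of the warm-up is sent by round $T$ only if $\ell_j\le T$. Then $\log^{(j-1)}T\ge\ell_1>1$, so $j\le\log^*T$. The $m$-th announcement occurs by round $T$ only if $T\ge s_m>\exp^{(m)}(1)$, so $m\le\log^*T$. An agent sends at most one message for each level, announcement and withdrawal. This gives $3\log^*T$.

Over all time there are $\log^*(2N)-1\le\log^*N$ levels and at most $2M$ changes of status. The second claim follows from \eqref{eq:M}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
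Fix a nonempty set $S$ of agents. Let $\tau_m$ be the round in which $S$ hears its $m$-th message, with $\tau_0=0$ and $\tau_m=\infty$ if there is none. Let $Z$ be the number of pulls by $S$, up to round $T$, that are suboptimal in the instance being played. Let $v(x)$ be $x$ times the number of agents within distance $x$ of $S$. All arms are Gaussian with variance $\sigma^2$.

\begin{lemma}[One more message]\label{lem:step}
Let the instances $\mu$ and $\mu'$ differ only in arm $k$, which is suboptimal in $\mu$ and the unique best arm in $\mu'$. Let $\kappa\ge(\mu'_k-\mu_k)^2/\sigma^2$ and $g\ge\max\{1,\E_\mu Z,\E_{\mu'}Z\}$. Let $x,y\ge1$ be integers with
\[
12gx^2\exp\big(\kappa(v(x)+4gx)\big)\le y\le T .
\]
If $\P_\mu(\tau_m\le x)\ge1/x$, then $\P_\mu(\tau_{m+1}\le y)\ge1/y$ or $\P_{\mu'}(\tau_{m+1}\le y)\ge1/y$.
\end{lemma}

\begin{proof}
Generate the rewards as follows. Pulls of arm $k$ by $S$ after round $x$ read successive entries of one list, in order of round and then of agent. Every other pull reads a table indexed by agent, round and arm. The list, the table and the protocol's random seeds are independent.

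On this space define the \emph{muted run}. It equals the real run through round $x$, and no later message from outside $S$ is delivered to $S$. Let $A$ be the event that $\tau_m\le x$ and that, in the muted run, $S$ pulls arm $k$ at most $4gx$ times in rounds $x+1,\dots,y$.

Information travels one hop per round. So everything $S$ has seen by the end of round $x$ depends on at most $v(x)$ fixed table entries for arm $k$. Whether the later count exceeds $4gx$ depends, in addition, only on the first $\lfloor4gx\rfloor$ entries of the list. All other variables that determine $A$ have the same law under $\mu$ and $\mu'$. The likelihood ratio $d\P_\mu/d\P_{\mu'}$ of one entry for arm $k$ has second moment at most $e^\kappa$ under $\mu'$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\P_{\mu'}(A)\ge\P_\mu(A)^2\exp\big(-\kappa(v(x)+4gx)\big).
\end{equation}

On the event $\{\tau_m\le x,\ \tau_{m+1}>y\}$, the agents of $S$ act identically in the two runs through round $y$. Suppose $\P_\mu(\tau_{m+1}\le y)<1/y$. Since $y\ge4x$, Markov's inequality gives
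\[
\P_\mu(A)\ge\frac1x-\frac1{4x}-\P_\mu(Z>4gx)\ge\frac1{2x}.
\]
By \eqref{eq:cs} and the choice of $y$, we get $\P_{\mu'}(A)\ge3g/y$.

Under $\mu'$, the event $A\cap\{\tau_{m+1}>y\}$ implies $Z\ge y-x-4gx\ge y/2$. It therefore has probability at most $2g/y$. Hence $\P_{\mu'}(\tau_{m+1}\le y)\ge g/y\ge1/y$.
\end{proof}

We now prove Theorem \ref{thm:lower}. Let $\mu^0=(1,0)$, and obtain $\mu^{m+1}$ from $\mu^m$ by raising the worse arm by $2$. All these instances lie in $\mathcal E$, and we may take $\kappa=4$. On them $Z=R_S(T)$.

Suppose $\E[R(T)]\le Nf$ on $\mathcal E$. The first-round pulls have the same law under $\mu^0$ and $\mu^1$, whose best arms differ. So $f\ge1/2$.

\medskip
(a) Apply Lemma \ref{lem:step} to the set of all agents, with $m=0$, $x=1$, $v(1)=N$ and $g=Nf\ge1$. This set never hears a message, so no admissible $y$ exists. Hence $T<12Nf\,e^{4N+16Nf}\le e^{27Nf}$. Together with $N\le2Nf$, this proves (a).

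\medskip
(b) The comb has at least $N/3$ attached leaves. Since $\sum_m2^{-m}\E_{\mu^m}[R(T)]\le2Nf$, some leaf $i$ satisfies
\begin{equation}\label{eq:leaf}
\E_{\mu^m}[R_{\{i\}}(T)]\le6\cdot2^mf\qquad\text{for all }m\ge0 .
\end{equation}
Take $S=\{i\}$. It hears at most $B$ messages, and $v(x)\le4x^2$. Put $F=12f$ and $g_m=2^mF$. By \eqref{eq:leaf}, $g_m$ bounds $\E Z$ on $\mu^0,\dots,\mu^{m+1}$. Define the increasing sequence
\begin{equation}\label{eq:rec}
x_0=1,\qquad x_{m+1}=\big\lceil12g_mx_m^2\exp\big(4v(x_m)+16g_mx_m\big)\big\rceil .
\end{equation}
By induction with Lemma \ref{lem:step}, whenever $x_m\le T$ there is $p\le m$ with $\P_{\mu^p}(\tau_m\le x_m)\ge1/x_m$. The budget therefore forces $x_{B+1}>T$.

It remains to bound the sequence. We have $x_1\le13Fe^{16+16F}\le e^{36F}$. For $m\ge1$ we have $x_m\ge g_m$, so
\[
x_{m+1}\le13x_m^3e^{32x_m^2}\le e^{36x_m^2}.
\]
Put $z_m=80x_m^2$. Then $z_1\le e^{80F}$, and $z_{m+1}\le e^{z_m}$ for $m\ge1$. So $T<\exp^{(B+1)}(80F)$, that is, $\log^{(B+1)}T<960f$. Adding (a) gives
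\[
\log T+N+N\log^{(B+1)}T\le989Nf .
\]

\medskip
(c) Averaging over all agents gives an agent that satisfies \eqref{eq:leaf}. It hears at most $dB$ messages, and $v(x)\le x(d+1)^x$. As in (b), the sequence \eqref{eq:rec} has $x_{dB+1}>T$, and $x_m\ge g_m$ for $m\ge1$. For a large enough constant $a$ depending only on $d$, we have $ax_1\le e^{aF}$, and $ax_{m+1}\le\exp^{(2)}(ax_m)$ for $m\ge1$. Hence $T<\exp^{(2dB+1)}(12af)$. So $\log^*T\le2dB+1+\log^*(12af)$, which proves (c). \hfill$\square$

\section{Proof of Theorem \ref{thm:LR}}\label{app:LR}
We keep the notation of Appendix \ref{app:lower}. Put $\ell=\log^{(B)}T$, fix $\eta\in(0,1)$, and let $x=\lceil\ell^{1-\eta}\rceil$.

\emph{The first message is late.} We claim that on every instance $\mu$,
\begin{equation}\label{eq:late}
\P_\mu(\tau_1\le x)<1/x\qquad\text{for all large }T .
\end{equation}
Fix instances $\mu^1=\mu,\mu^2,\dots,\mu^{B+1}$, each obtained from the previous one by raising a suboptimal arm above the best. Choose $\kappa$ valid for all consecutive pairs. For large $T$, the number $g=\ell^{\eta/4}$ bounds $\E Z$ on all of them. Also $v(t)\le Nt$. Define
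\[
x_1=x,\qquad x_{m+1}=\big\lceil12gx_m^2\exp\big(\kappa(N+4g)x_m\big)\big\rceil .
\]
For large $T$ we have $x_2\le\exp(\ell^{1-\eta/2})$, and so $x_2^4\le e^\ell$. For $m\ge2$ we have $x_m\ge g$, so $x_{m+1}\le\exp(x_m^3)$ and $x_{m+1}^4\le\exp(x_m^4)$. Hence $x_{B+1}\le\exp^{(B)}(\ell)=T$.

If \eqref{eq:late} failed for such a $T$, then $B$ applications of Lemma \ref{lem:step} would give $\tau_{B+1}\le T$ with positive probability on one of these instances. This contradicts the hypothesis, and proves the claim.

\emph{Exploration before the first message.} Fix $\mu$ and a suboptimal arm $k$. Let $\mu'$ be $\mu$ with arm $k$ raised to $\mu_1+\eta$. Let all pulls of arm $k$ by $S$ read one list. Consider the run in which no outside message is ever delivered to $S$. On $\{\tau_1>x\}$, the agents of $S$ act in it as in the real run through round $x$.

Let $A$ be the event that, in this run, $S$ pulls arm $k$ at most
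\[
n_0=\Big\lfloor\frac{(1-\eta)\,2\sigma^2\log x}{(\Delta_k+\eta)^2}\Big\rfloor
\]
times in the first $x$ rounds. By \eqref{eq:late} for $\mu'$ and Markov's inequality,
\[
\P_{\mu'}(A)\le\frac1x+\frac{\E_{\mu'}Z}{x-n_0}\le x^{-1+o(1)} .
\]
Among the rewards of arm $k$, the event $A$ depends only on the first $n_0$ entries of the list. Let $\Lambda$ be their log-likelihood ratio of $\mu$ against $\mu'$. Under $\mu$, the ratio $\Lambda/\log x$ tends to $1-\eta$ in probability. Therefore
\[
\P_\mu(A)\le x^{1-\eta/2}\,\P_{\mu'}(A)+\P_\mu\big(\Lambda>(1-\eta/2)\log x\big)\longrightarrow0 .
\]
By \eqref{eq:late} for $\mu$, the set $S$ pulls arm $k$ more than $n_0$ times in the real run with probability tending to one. Summing over $k$ gives
\[
\liminf_{T\to\infty}\frac{\E_\mu[R_S(T)]}{\log\ell}\ge(1-\eta)^2\sum_{k\ge2}\frac{2\sigma^2\Delta_k}{(\Delta_k+\eta)^2}.
\]
Let $\eta\to0$. \hfill$\square$

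\section{Proof of Proposition \ref{prop}}\label{app:prop}
In ComEx-UCB every agent pulls a uniformly random arm in round $1$ and broadcasts the reward; see the pseudocode and Appendix B of \cite{comex}. Afterwards it pulls the arm maximizing $\hmu_k+\sigma\sqrt{2(\xi+1)\log t/N_k}$, where $N_k$ counts the rewards of arm $k$ that it has seen. It broadcasts only when the pulled arm does not maximize $\hmu_k$.

Let the means be $\Delta$ and $0$, and let $m_1,m_2$ be the first-round counts. Let $A$ be the event that $|m_1-N/2|\le\sqrt N$ and that the common estimates after round $1$ satisfy $\hmu_1\le-\Delta$ and $\hmu_2\ge0$. By Chebyshev's inequality and $m_1\le N$, we have $\P(A)\ge\frac34\cdot\Phi(-2)\cdot\frac12$, where $\Phi$ is the standard normal distribution function.

Give each agent a list of $T$ further rewards of arm $2$. Let $A'$ be the event that every partial sum of every list is at least $-2\sqrt{T\log N}$. By \eqref{eq:max}, $\P(A')\ge1-1/N$.

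Assume $A\cap A'$. Suppose that since round $1$ all agents have pulled only arm $2$ and have sent nothing. Then every agent has $\hmu_1\le-\Delta$ and
\[
\hmu_2\ge-\frac{2\sqrt{T\log N}}{m_2}=-o(\Delta).
\]
Its two counts are of order $N$ and differ by at most $T+2\sqrt N$. So its two exploration bonuses differ by
\[
O\big(\sqrt{\log N}\,(T+\sqrt N)\,N^{-3/2}\big)=o(\Delta).
\]
For large $N$, arm $2$ thus has both the larger estimate and the larger index. Every agent pulls it again and stays silent. By induction this lasts through round $T$. Hence $\E[R(T)]\ge\P(A\cap A')\,N(T-1)\Delta$. Since $N\Delta=1/\Delta$, this is $\Omega\big(N/(\Delta\log^2N)\big)$. \hfill$\square$

\end{document}
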